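\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mF}{\mathcal F}
\newcommand{\mK}{\mathcal K}
\newcommand{\mL}{\mathcal L}
\newcommand{\mV}{\mathcal V}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\dt}{\Delta t}
\newcommand{\lap}{\Delta_s}
\newcommand{\Nd}{N_{\mathrm{data}}}
\newcommand{\sn}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}

\title{PhiBE-Q-Learning at Every Discount Rate:\\ Global Convergence through a Multiscale Filter}
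\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PhiBE-Q-learning \citep{zhu2026} approximates the optimal state--action function of a controlled diffusion by a Galerkin iteration in a single linear $Q$-function. Its convergence theorem requires the discount rate to exceed a constant that grows as the basis is refined. We show that the original iteration needs such a restriction, and we remove it by passing the greedy value through a filter that does not depend on the dynamics.

For uniformly elliptic problems on the torus, with control in both drift and diffusion, the filtered iteration is globally stable and consistent at every positive discount rate on all sufficiently fine bases. If near-optimal actions have nearly the same covariance, or if a soft maximum is used, it converges linearly to a unique fixed point whose error is bounded by best-approximation errors. We also prove a finite-sample bound for discrete-time off-policy data, whose statistical term is minimax optimal up to logarithms.
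\end{abstract}

\section{Introduction}

Many control problems are posed in continuous time but must be solved from logged transitions, recorded at discrete times under a policy that the learner did not choose. For this form of continuous-time reinforcement learning (CTRL), \citet{zhu2026} introduced a state--action function that solves the closed equation
\begin{equation}\label{eq:Q}
\beta Q^*=r+\mL V_{Q^*},\qquad V_Q(s):=\sup_{a}Q(s,a).
\end{equation}
Here $\beta$ is the discount rate and $\mL$ is the generator of the controlled diffusion. Given a linear space $\mV$ and the orthogonal projection $\Pi$ onto $\mV$ under the data distribution, the associated Q-learning iteration is
\begin{equation}\label{eq:orig}
Q_{n+1}=Q_n+\alpha\,\Pi\,(r+\mL V_{Q_n}-\beta Q_n).
\end{equation}

The main result of \citet[Theorems 3.5 and 3.6]{zhu2026} gives a unique fixed point, an error bound and linear convergence when $\beta>C_{\mathcal T}$. The constant $C_{\mathcal T}$ contains the norm of a second-order differential operator on $\mV$, which is typically of order $h^{-2}$ for a basis of resolution $h$. Since $\beta$ is part of the problem, the guarantee is lost once the basis is refined. That paper also takes $V_Q$ to be twice differentiable for every $Q\in\mV$, and it leaves the soft maximum and the finite-sample error open.

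We ask whether an iteration of this kind can converge at a prescribed discount rate on all sufficiently fine bases.

For \eqref{eq:orig} itself the answer is no, even when $Q^*\in\mV$. The answer becomes yes after one change. We apply $\mL$ to the low frequencies of $V_Q$ and the Laplacian to its high frequencies, and we spread the transition over many octaves. On any one length scale the iteration then resembles a convex uniformly parabolic equation, to which the Evans--Krylov theorem applies. The resulting regularity estimate takes the place of the large discount.

\medskip\noindent\textbf{Contributions.} The following results hold for every $\beta>0$.
\begin{itemize}
\item From every initial function, the filtered iterates approach at a geometric rate a neighborhood of $Q^*$ that shrinks as the basis is refined (Theorem~\ref{thm:global}). The dimension and ellipticity ratio are arbitrary, the diffusion may be controlled, and neither the basis nor $V_Q$ has to be continuous.
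\item Under a condition that covers drift control, nondegenerate maximizers and all soft-maximum problems, the iterates converge to a unique fixed point at rate $e^{-\beta'\alpha n}$, for any prescribed $\beta'<\beta$. Its error is bounded by best-approximation errors of $Q^*$ and $V^*$ (Theorem~\ref{thm:conv}).
\item For smooth problems and one batch of transitions of total duration $T$, the model-free algorithm has uniform error $\dt+T^{-k/(2k+d+m)}$ up to logarithms. Here $k$ is the smoothness of $Q^*$, and $d,m$ are the state and action dimensions (Theorem~\ref{thm:data}).
\item On an explicit family of bases containing $Q^*$, the original iteration is unstable at $Q^*$ and has spurious fixed points whose error tends to infinity. On this family the condition $\beta>C_{\mathcal T}$ is sharp up to a factor $12$ (Theorem~\ref{thm:example}).
\end{itemize}
We work on a periodic state domain, one of the settings considered by \citet{zhu2026}. Our resolution thresholds depend on the problem, including its dimension, and are not explicit. For a coarse basis at a large discount, the original theorem remains the relevant one.

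\subsection{Related work}

\subsubsection{Standard discrete-time RL}
Off-policy learning with linear features can diverge \citep{baird1995}; see \citet{mehta2026} for recent examples of its failure. Known remedies include nonexpansive approximators \citep{gordon1995} and a small inherent Bellman error \citep{munos2008}. Our resolution condition is a relative of the latter. It tolerates an error that is a fixed fraction of the size of the generator on the resolved frequencies, and this error does not appear in the accuracy bound of Theorem~\ref{thm:conv}.

\subsubsection{Continuous-time RL}
\citet{jia2023} characterize value and advantage functions by martingale conditions. \citet{mou2026} uses ellipticity to prove oracle inequalities for a fitted $q$-learning method over convex function classes. These classes are more general than ours. That method learns two functions, uses a known behavior policy, and assumes that the diffusion does not depend on the action.

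\subsubsection{PhiBE}
The replacement of the coefficients by moments of observed increments is due to \citet{zhu2024} and \citet{zhu2025}. Equation \eqref{eq:Q}, iteration \eqref{eq:orig} and their sampled and soft versions are due to \citet{zhu2026}. Since then, \citet{yao2026a} have proved a local end-to-end guarantee for PhiBE policy iteration with action-independent covariance, and \citet{yao2026b} have treated linear--quadratic problems. Both works concern policy iteration rather than \eqref{eq:orig}.

\subsubsection{Classical HJB solvers}
Convergence proofs for Hamilton--Jacobi--Bellman (HJB) schemes usually rest on monotonicity \citep{barles1991} or a Cordes condition \citep{smears2014}; see \citet{feng2022} for a stabilized finite-difference alternative. \citet{liu2026} use positive spectral filters, which retain monotonicity and have low order. Damping only high frequencies is the idea of spectral viscosity \citep{tadmor1989}, and our regularity proof follows the polynomial-approximation method of \citet{safonov1988}. To our knowledge, the use of a slowly varying filter to carry the Evans--Krylov estimate over to a nonmonotone scheme is new.

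\subsection{Notation and Organization}
\paragraph{Notation.}
Functions on $\T^d=(\R/2\pi\mathbb Z)^d$ are identified with periodic functions on $\R^d$. The operators $\nabla$, $\nabla^2$ and the Laplacian $\lap$ act on the state. We write $\sn{\cdot}$ for the supremum norm, $C^\eta$ for the H\"older spaces, and $\PP_R$ for the trigonometric polynomials with frequencies $|\xi|_\infty\le R$. Constants $C,c>0$ may depend on $d$, $\beta$, the bounds in Assumptions~\ref{ass:model} and~\ref{ass:reg}, and the fixed quantities $\tau,\gamma,\beta',\chi$ introduced below. Unless stated otherwise, they do not depend on the basis, the data distribution, the filter sizes, the step size or the initial function.

\paragraph{Organization.}
Section~\ref{sec:pre} gives the setting and the classical results we use. Section~\ref{sec:main} defines the iteration and states its guarantees under known and unknown dynamics. Section~\ref{sec:example} treats the example. The longer proofs are in the appendices.

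\section{Preliminary}\label{sec:pre}

\subsection{Stochastic optimal control}
The state follows $ds_t=b(s_t,a_t)\,dt+\sigma(s_t,a_t)\,dB_t$, with actions in a compact, possibly finite, set $\mA\subset\R^m$. The objective is to maximize $\mathbb E\int_0^\infty e^{-\beta t}r(s_t,a_t)\,dt$, where $\beta>0$. Put $\Sigma=\sigma\sigma^\top$ and
\[
\mL v(s,a)=b(s,a)\cdot\nabla v(s)+\tfrac12\Sigma(s,a):\nabla^2v(s).
\]

\begin{assumption}\label{ass:model}
The functions $b,\sigma,r$ are Lipschitz on $\T^d\times\mA$, and $\Sigma\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

We treat the hard and soft maximum together. Throughout, $V_Q$ denotes one of
\[
\sup_{a\in\mA}Q(s,a),\qquad\qquad \tau\log\int_\mA e^{Q(s,a)/\tau}\,\nu(da),
\]
where $\tau>0$ and the probability measure $\nu$ are fixed. In the second case, $Q^*$ and $V^*$ refer to the entropy-regularized problem. Both maps $Q\mapsto V_Q$ are convex and monotone, and $V_{Q+v}=V_Q+v$ when $v$ depends only on the state. In particular, $\sn{V_Q-V_{Q'}}\le\sn{Q-Q'}$.

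Define $H[v]=H(\nabla^2v,\nabla v,s):=\beta V_{(r+\mL v)/\beta}$. The function $H(X,p,s)$ is convex in $X$ and satisfies $|H(0,0,s)|\le\sn r$ and
\begin{gather}
\tfrac\lambda2\tr Y\le H(X+Y,p,s)-H(X,p,s)\le\tfrac12\sn\Sigma\tr Y\qquad(Y\succeq0),\label{eq:ell}\\
|H(X,p,s)-H(X',p',s')|\le C\big(|X-X'|+|p-p'|+(1+|X|+|p|)|s-s'|\big).\label{eq:lip}
\end{gather}

Let $\mC_\rho(t,s)=(t-\rho^2,t]\times B_\rho(s)$. We use two classical results \citep{evans1982,krylov1987,safonov1988,wang1992}. They hold for some $\bar\gamma\in(0,1)$ depending only on $d$, $\lambda$ and $\sn\Sigma$.
\begin{itemize}
\item[(E1)] The equation $\beta V=H[V]$ has a unique classical solution $V^*$ on $\T^d$, and $\|V^*\|_{C^{2+\bar\gamma}}\le C$.
\item[(E2)] Let $F$ be a convex function of symmetric matrices that is elliptic in the sense of \eqref{eq:ell}, with constants $\min(1,\lambda/2)$ and $\max(1,\sn\Sigma/2)$. For continuous data on the parabolic boundary of $\mC_1$, the equation $\partial_tv=F(\nabla^2v)$ has a solution that is classical in $\mC_1$ and continuous on its closure. It satisfies
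\[
\|v\|_{C^{1+\bar\gamma/2,\,2+\bar\gamma}(\mC_{1/2})}\le C\big(\|v\|_{L^\infty(\mC_1)}+|F(0)|\big).
\]
\end{itemize}
The function $Q^*=(r+\mL V^*)/\beta$ satisfies $V_{Q^*}=V^*$ and solves \eqref{eq:Q}. We fix
\[
\gamma\in(0,\bar\gamma),\qquad \kappa=\frac{\gamma^2}{2+\gamma},\qquad \beta'\in(0,\beta).
\]

\subsection{Reinforcement learning and PhiBE}
The data are $\Nd$ independent tuples $(s_i,a_i,s_i',r_i)$, with $(s_i,a_i)\sim\mu$ and $r_i=r(s_i,a_i)$. The state $s_i'$ is reached by holding $a_i$ for a time $\dt\le1$, and the increment $s_i'-s_i$ is recorded in $\R^d$. PhiBE replaces $\mL v(s_i,a_i)$ by
\begin{equation}\label{eq:phibe}
\widehat\mL_iv=\hat b_i\cdot\nabla v(s_i)+\tfrac12\widehat\Sigma_i:\nabla^2v(s_i),\qquad
\hat b_i=\frac{s_i'-s_i}{\dt},\qquad \widehat\Sigma_i=\dt\,\hat b_i\hat b_i^\top .
\end{equation}
Let $\Phi$ be a vector of bounded Borel features with invertible Gram matrix $G=\langle\Phi,\Phi^\top\rangle_\mu$. Its span is $\mV$, and $\Pi f=\Phi^\top G^{-1}\langle f,\Phi\rangle_\mu$.

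\subsection{Frequency cutoffs}
Fix an even function $\chi\in C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. The letter $R$ ranges over $1,2,4,\dots$. Let $S_R$ be the Fourier multiplier $\chi(\xi/R)$. It is the identity on $\PP_R$ and removes all frequencies with $|\xi|_\infty\ge2R$. It is also convolution on $\R^d$ with a rescaled Schwartz kernel that has integral one and vanishing higher moments. Set
\[
D_1=S_1,\qquad D_R=S_R-S_{R/2},\qquad |v|_\eta=\sup_RR^\eta\sn{D_Rv}.
\]
For noninteger $\eta>0$, the norms $|v|_\eta$ and $\|v\|_{C^\eta}$ are equivalent, and Bernstein's inequality gives $\sn{\nabla^jD_Rv}\le CR^j\sn{D_Rv}$ \citep[Chapter 2]{bahouri2011}. Summing over blocks, we obtain
\begin{gather}
\|(I-S_R)v\|_{C^2}\le CR^{-\gamma}|v|_{2+\gamma},\qquad \|S_Rv\|_{C^3}\le CR^{1-\gamma}|v|_{2+\gamma},\label{eq:lp1}\\
\|S_Rv\|_{C^2}\le C\min\big\{R^2|v|_0,\ R^{2-\gamma}|v|_\gamma,\ \log(2R)\,|v|_2\big\}.\label{eq:lp2}
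\end{gather}
Also, $|v|_{2+\gamma}\le R^\gamma|v|_2$ for $v\in\PP_R$.

\section{Filtered PhiBE Q-Learning}\label{sec:main}

\subsection{The filtered generator}

\begin{definition}[Filtered generator]
Let $J\ge1$ be an integer, let $N\ge2^J$ be a power of two, and put $M=2^JN$. Let $P$ be the Fourier projection onto $\PP_M$. Define
\begin{equation}\label{eq:filter}
S=\frac1J\sum_{j=0}^{J-1}S_{2^jN},\qquad \tL v=\mL Sv+\lap(P-S)v .
\end{equation}
\end{definition}

The symbol of $S$ falls from $1$ to $0$ between the frequencies $N$ and $M$, by $1/J$ per octave. The operator $\tL$ agrees with $\mL$ on $\PP_N$. It satisfies $\tL=\tL P$, so it is defined on every bounded measurable function. The norm of $P$ on $L^\infty$ is at most $C(\log M)^d$, and hence
\begin{equation}\label{eq:consist}
\sn{(\tL-\mL)v}=\sn{(P\lap-\mL)(I-S)v}\le C(\log M)^d\|(I-S)v\|_{C^2}.
\end{equation}
Note that $M\le N^2$, so powers of $\log M$ are negligible against powers of $N$.

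Replacing $\mL$ by $\tL$ in \eqref{eq:orig} and writing $Q_n=\Phi^\top\theta_n$ gives
\begin{equation}\label{eq:alg}
\text{Filtered Q-learning:}\qquad
\theta_{n+1}=\theta_n+\alpha G^{-1}\big\langle r+\tL V_{Q_n}-\beta Q_n,\Phi\big\rangle_\mu .
\end{equation}
The only parameter is still $\theta_n$. In place of derivatives of $V_{Q_n}$, the update uses its Fourier coefficients up to degree $M$. These do not involve the dynamics, and we assume that they are computed exactly.

To cover \eqref{eq:alg} and its sampled version at once, we study
\begin{equation}\label{eq:gen}
Q_{n+1}=Q_n+\alpha(r_0+\mK V_{Q_n}-\beta Q_n),\qquad Q_0\in\mV,
\end{equation}
where $r_0\in\mV$ and $\mK=\mK P$ is a linear map from state functions to $\mV$. Iteration \eqref{eq:alg} is the case $r_0=\Pi r$, $\mK=\Pi\tL$.

\subsection{Q-learning under known dynamics}

\begin{assumption}[Resolution at level $\varepsilon\in(0,1)$]\label{ass:res}\leavevmode
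\begin{itemize}
\item[(A1)] $\sn{r_0-r}\le M^{-\gamma}$, and $\sn{\mK v-\tL v}\le\varepsilon M^{-\gamma}\|v\|_{C^{2+\gamma}}$ for all $v\in C^{2+\gamma}(\T^d)$.
\item[(A2)] $0<\alpha\le\varepsilon M^{-2}$.
\end{itemize}
\end{assumption}

\begin{remark}[Sufficient conditions]\label{rem:res}
Let
\[
\delta_\Phi=\sup\big\{\sn{f-\Pi f}:\|f\|_{C^\gamma(\T^d\times\mA)}\le1\big\}.
\]
This is a property of least-squares regression on the basis and does not involve the dynamics. Since $\|\tL v\|_{C^\gamma}\le C(\log M)^d\|v\|_{C^{2+\gamma}}$, condition (A1) holds for \eqref{eq:alg} when $\delta_\Phi M^\gamma(\log M)^d\le c\varepsilon$. Along \emph{any} sequence of bases with $\delta_\Phi\to0$, it therefore holds eventually, for a suitable choice $M\to\infty$.

For example, take piecewise polynomials of fixed degree on cells of size $h$ in $\T^d\times[0,1]^m$, and let $\mu$ have a density bounded above and away from zero. Then $\Pi$ acts cell by cell, is bounded on $L^\infty$ uniformly in $h$, and $\delta_\Phi=O(h^\gamma)$. One may take $M=h^{-1}$ up to a power of $\log(1/h)$.
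\end{remark}

Our second theorem uses one more condition on the control problem.

\begin{assumption}[Regular optimal covariance]\label{ass:reg}
Either $V_Q$ is the soft maximum, or there are $C_\Sigma\ge0$, $q\in(0,1]$ and a function $\Sigma^*(s)$ such that
\[
|\Sigma(s,a)-\Sigma^*(s)|\le C_\Sigma\big(V^*(s)-Q^*(s,a)\big)^q\qquad\text{for all }(s,a).
\]
\end{assumption}

\begin{remark}[Interpretation]
If only the drift is controlled, the condition holds with $C_\Sigma=0$. This includes finite action sets and discontinuous optimal policies. For controlled diffusion with $C^2$ coefficients, it holds with $q=1/2$ when $Q^*(s,\cdot)$ has a unique interior maximizer $a^*(s)$ with nonsingular Hessian, because compactness gives $V^*-Q^*\ge c|a-a^*(s)|^2$. This is the sufficient condition that \citet{zhu2026} gives for smoothness of the greedy values of the functions in $\mV$. Here it is needed for $Q^*$ alone.
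\end{remark}

The analysis starts from a representation of the iterates through a state function. This function is used only in the proofs.

\begin{lemma}[Potential representation]\label{lem:pot}
Let $\zeta$ and $e_0$ be bounded functions of $(s,a)$, let $v_n$ be bounded state functions, and let $e_{n+1}=e_n+\alpha(\zeta+\mK v_n-\beta e_n)$. Define $w_n\in\PP_{2M}$ by
\[
w_0=0,\qquad w_{n+1}=w_n+\alpha\big(\beta S_Mv_n-\beta w_n+\lap(I-P)w_n\big),
\]
and put $y_n=\beta v_n-\lap(P-S)w_n$. Then
\begin{align}
\beta e_n&=\zeta+\mK w_n+(1-\alpha\beta)^n(\beta e_0-\zeta),\label{eq:pot1}\\
\frac{w_{n+1}-w_n}{\alpha}&=S_My_n+\lap(I-S)w_n-\beta w_n.\label{eq:pot2}
\end{align}
\end{lemma}
\begin{proof}
From $\mK=\mK P$ and $PS_M=P$ we get $\mK w_{n+1}=(1-\alpha\beta)\mK w_n+\alpha\beta\mK v_n$. Each step therefore multiplies $\beta e_n-\zeta-\mK w_n$ by $1-\alpha\beta$, which proves \eqref{eq:pot1}. Identity \eqref{eq:pot2} follows from $S_M(P-S)=P-S$.
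\end{proof}

\begin{theorem}[Global stability at every discount rate]\label{thm:global}
Let Assumption~\ref{ass:model} hold and let $\beta>0$. There are $J_0,N_0,\varepsilon_0,C_1>0$ with the following property. If $J\ge J_0$, $N\ge N_0$ and Assumption~\ref{ass:res} holds at level $\varepsilon_0$, then for every $Q_0\in\mV$ and $n\ge0$ the iterates \eqref{eq:gen} satisfy
\begin{equation}\label{eq:global}
\sn{Q_n-Q^*}\le C_1N^{-\kappa}\big(1+\Theta M^\gamma e^{-\beta'\alpha n}\big),\qquad \Theta:=1+\sn{Q_0}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:global}. It shows that the potential is an approximate solution of
\begin{equation}\label{eq:F}
\partial_tW=\mF[W]:=H[SW]+\lap(I-S)W-\beta W,
\end{equation}
and that this nonlocal equation has a $C^{2+\gamma}$ estimate uniform in $N$ once $J$ is large.

Inside the neighborhood given by Theorem~\ref{thm:global}, differences of iterates satisfy a linear estimate. It is proved in Appendix~\ref{app:local}.

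\begin{lemma}[Local stability]\label{lem:local}
Let Assumptions~\ref{ass:model}--\ref{ass:reg} hold, with $N$ sufficiently large and $\varepsilon$ sufficiently small. Let $Q_n,Q_n'$ be sequences that stay within $2C_1N^{-\kappa}$ of $Q^*$ in the supremum norm. If $e_n=Q_n-Q_n'$ satisfies
\[
e_{n+1}=e_n+\alpha\big(\zeta+\mK(V_{Q_n}-V_{Q_n'})-\beta e_n\big),
\]
then $\sn{e_n}\le C(\log M)^{d+1}\big(\sn\zeta+e^{-\beta'\alpha n}\sn{e_0}\big)$.
\end{lemma}

\begin{theorem}[Convergence and accuracy at every discount rate]\label{thm:conv}
In the setting of Theorem~\ref{thm:global}, let Assumption~\ref{ass:reg} hold as well. After increasing $N_0$ and decreasing $\varepsilon_0$, the following statements hold.
\begin{enumerate}
\item Iteration \eqref{eq:gen} has exactly one fixed point $\widehat Q\in\mV$, and for every $Q_0\in\mV$,
\begin{equation}\label{eq:rate}
\sn{Q_n-\widehat Q}\le C\,\Theta M^\gamma e^{-\beta'\alpha n}.
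\end{equation}
\item The fixed point satisfies
\begin{equation}\label{eq:acc}
\sn{\widehat Q-Q^*}\le C(\log M)^{d+1}\sn{r_0+\mK V^*-\beta Q^*}.
\end{equation}
\item For iteration \eqref{eq:alg}, with $\Lambda_\Phi$ the operator norm of $\Pi$ in the supremum norm,
\begin{equation}\label{eq:cea}
\sn{\widehat Q-Q^*}\le C\Lambda_\Phi(\log M)^{2d+1}\Big(\inf_{Q\in\mV}\sn{Q-Q^*}+\inf_{v\in\PP_N}\|v-V^*\|_{C^2}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

For small steps, the exponent $\beta'$ replaces the exponent $\beta-C_{\mathcal T}$ of \citet{zhu2026}. It is essentially the best possible: if $\mV$ contains the constants, then $Q_0=\widehat Q+1$ gives $Q_n-\widehat Q=(1-\alpha\beta)^n$ in \eqref{eq:alg}. Bound \eqref{eq:cea} contains neither $(\beta-C_{\mathcal T})^{-1}$ nor a Bellman residual of $\Pi Q^*$. Its second term is $O(N^{-k})$ when $V^*\in C^{k+2}$, so the method has arbitrarily high order. Remark~\ref{rem:second} shows that this term cannot be dropped.

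These bounds also control the policy. For the hard maximum, It\^o's formula shows that a control loses $\mathbb E\int_0^\infty\beta e^{-\beta t}(V^*-Q^*)(s_t,a_t)\,dt$ against the optimum. A control that is greedy for $Q_n$ thus loses at most $2\sn{Q_n-Q^*}$.

\begin{proof}
We take $N_0$ large enough that $\alpha\beta\le1$. Let $n_0$ be the first index with $\Theta M^\gamma e^{-\beta'\alpha n_0}\le1$, so that $e^{\beta'\alpha n_0}\le e\,\Theta M^\gamma$. By \eqref{eq:global}, all iterates from $n_0$ on are within $2C_1N^{-\kappa}$ of $Q^*$. Apply Lemma~\ref{lem:local}, with $\zeta=0$, to the sequences starting at $Q_{n_0}$ and $Q_{n_0+j}$. For $n\ge n_0$ and $j\ge0$,
\[
\sn{Q_n-Q_{n+j}}\le C(\log M)^{d+1}N^{-\kappa}e^{-\beta'\alpha(n-n_0)}\le C\Theta M^\gamma e^{-\beta'\alpha n}.
\]
The sequence converges, and its limit $\widehat Q$ is a fixed point because the update is continuous. This gives \eqref{eq:rate} for $n\ge n_0$. For $n<n_0$ it follows from \eqref{eq:global}.

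By \eqref{eq:global}, every fixed point is within $C_1N^{-\kappa}$ of $Q^*$. Applying Lemma~\ref{lem:local} to two fixed points and letting $n\to\infty$ shows that they are equal. Applying it to $Q_n\equiv\widehat Q$ and $Q_n'\equiv Q^*$, with $\zeta=r_0+\mK V^*-\beta Q^*$, gives \eqref{eq:acc}.

For \eqref{eq:alg} we have $\zeta=\beta(\Pi Q^*-Q^*)+\Pi(\tL-\mL)V^*$. Since $I-\Pi$ vanishes on $\mV$ and $I-S$ vanishes on $\PP_N$, bound \eqref{eq:cea} follows from \eqref{eq:acc} and \eqref{eq:consist}.
\end{proof}

\subsection{Q-learning under unknown dynamics}

Let $\Phi_i=\Phi(s_i,a_i)$ and $\widehat G=\Nd^{-1}\sum_i\Phi_i\Phi_i^\top$. The data-driven algorithm uses the same batch at every step:
\begin{equation}\label{eq:data}
\begin{aligned}
\delta_i(\theta_n)&=r_i+\widehat\mL_iSV_{Q_n}+\lap(P-S)V_{Q_n}(s_i)-\beta Q_n(s_i,a_i),\\
\theta_{n+1}&=\theta_n+\frac{\alpha}{\Nd}\widehat G^{-1}\sum_i\Phi_i\,\delta_i(\theta_n).
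\end{aligned}
\end{equation}
It requires no knowledge of $b$, $\sigma$ or $\mu$.

Let $\mA=[0,1]^m$, or let $\mA$ be finite and put $m=0$. Suppose that $\mu$ has a density bounded above and away from zero, and that $b,\Sigma$ have bounded continuous second derivatives in $s$. Fix an integer $k\ge1$, and set
\[
T=\Nd\,\dt,\qquad h=\max\Big\{\dt^{1/k},\ \Big(\frac{\log\Nd}{T}\Big)^{1/(2k+d+m)}\Big\}.
\]
Let $\mV$ consist of the piecewise polynomials of degree less than $k$ on a grid of boxes with sides in $[h/2,h]$, taken separately for each action if $\mA$ is finite. Let $M$ be the largest power of two not exceeding $h^{-1}(\log\frac1h)^{-(d+1)/\gamma}$. Take $J=\lceil J_0\rceil$, $N=2^{-J}M$ and $\alpha=\varepsilon_0M^{-2}$. In the next theorem, constants may also depend on $k$, $\mA$, the density bounds and the stated derivative bounds.

\begin{theorem}[Finite-sample error]\label{thm:data}
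Let Assumption~\ref{ass:model} hold and let $\beta>0$. There is $h_0>0$ such that, if $h\le h_0$, the following holds with probability at least $1-\Nd^{-1}$. The matrix $\widehat G$ is invertible, and for all $Q_0\in\mV$ and all $n\ge Ch^{-2}\log(\Theta/h)$ the iterates \eqref{eq:data} satisfy $\sn{Q_n-Q^*}\le CM^{-\kappa}$.

If in addition Assumption~\ref{ass:reg} holds, $Q^*\in C^k$ and $V^*\in C^{k+2}$, then the iterates converge to a unique fixed point, and for the same $n$,
\begin{equation}\label{eq:stat}
\sn{Q_n-Q^*}\le C\Big(\log\frac1h\Big)^{C}\bigg[\dt+\Big(\frac{\log\Nd}{T}\Big)^{k/(2k+d+m)}\bigg].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:data}.

\begin{remark}[The power of $T$ is optimal]
Let $k\ge2$ and $m\ge1$. Take the hard maximum, uniform $\mu$, $\Sigma=I$ and $r=\cos s_1-a_1$. Compare the drift $0$ with the drift $b=(\eta^k\varphi((z-z_0)/\eta),0,\dots,0)$. Here $z=(s,a)$, the function $\varphi$ is a smooth bump with $\varphi(0)=1$, and $z_0$ has $s_1=\pi/2$ and $a=(\frac12,\dots,\frac12)$.

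For small $\eta$ the action $0$ is optimal in both problems, and both have $V^*=\cos s_1/(\beta+\frac12)$. They satisfy the hypotheses of \eqref{eq:stat} uniformly in $\eta$. Their $Q$-functions differ by $b\cdot\nabla V^*/\beta$, which has size $\asymp\eta^k$ at $z_0$. By Girsanov's theorem and invariance of the uniform law under Brownian motion, the relative entropy between the two data laws is at most $\frac T2\|b\|_{L^2(\mu)}^2\le CT\eta^{2k+d+m}$. With $\eta=cT^{-1/(2k+d+m)}$, Le Cam's two-point bound \citep[Chapter 2]{tsybakov2009} shows that every estimator has error at least $cT^{-k/(2k+d+m)}$ with probability at least $1/4$ in one of the two problems.
\end{remark}

\section{An Example}\label{sec:example}

We now show that the original iteration has to be changed. Let $d=1$, let $\mA$ be the unit circle parametrized by its angle, and let $\mu$ be uniform. Use the hard maximum and
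\begin{equation}\label{eq:ex}
b=0,\qquad \Sigma=2-2c_0\cos(a-s),\qquad r=\beta\big(\cos(a-s)-1\big),\qquad 0<c_0\le\tfrac12 .
\end{equation}
Then $V^*=0$ and $Q^*=\cos(a-s)-1$, with a unique nondegenerate maximizer. For $K\ge2$, let $\mV_K$ be the trigonometric polynomials of degree at most $K-1$ in $s$ and at most $1$ in $a$. Thus $Q^*\in\mV_K$.

Greedy values are smooth for $Q\in\mV_K$ near $Q^*$. Where they are not, we read $\Pi\mL V_Q$ through the identity $\langle\mL V_Q,f\rangle_\mu=\langle V_Q,\mL^*f\rangle_\mu$, with $\mL^*f=\frac12\partial_s^2(\Sigma f)$. This is the form used in the proofs of \citet{zhu2026}, whose constant is
\[
C_{\mathcal T}=\sup_{Q\ne Q'\in\mV_K}\frac{\|V_Q-V_{Q'}\|_\mu}{\|Q-Q'\|_\mu}\cdot\sup_{0\ne f\in\mV_K}\frac{\|\mL^*f\|_\mu}{\|f\|_\mu}.
\]

\begin{theorem}[Failure without the filter]\label{thm:example}
Let $c_0=\frac12$ and $\Gamma=K^2/(4\beta)$. Then $C_{\mathcal T}<3K^2$. If $\Gamma>1$, and in particular if $\beta\le C_{\mathcal T}/12$, the following statements hold for \eqref{eq:orig} on $\mV_K$.
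\begin{enumerate}
\item Besides $Q^*$, there are two fixed points at $L^2(\mu)$-distance at least $(\Gamma-1)/\sqrt2$ from $Q^*$.
\item The fixed point $Q^*$ is unstable for every $\alpha>0$.
\item For $\alpha\le1/\beta$, there are $Q_0$ arbitrarily close to $Q^*$ with $\liminf_n\|Q_n-Q^*\|_\mu\ge(\Gamma-1)/\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
A trigonometric polynomial of degree one in $a$ is bounded by $\sqrt3$ times its normalized $L^2$ norm. So the first factor of $C_{\mathcal T}$ is at most $\sqrt3$. The second is at most $\frac32K^2$, because $\Sigma f$ has degree at most $K$ in $s$ and $\Sigma\le3$.

For $x\in\R$, put $Q^x=Q^*+x\cos(a+(K-1)s)$. Then
\[
Q^x=\mathrm{Re}\big[e^{i(a-s)}(1+xe^{iKs})\big]-1,\qquad V_{Q^x}=|1+xe^{iKs}|-1 .
\]
The function $V_{Q^x}$ is a series in $\cos(jKs)$, $j\ge0$. By integration by parts, its coefficient at $j=1$ is
\[
g(x)=\frac x\pi\int_{-\pi}^{\pi}\frac{\sin^2u}{|1+xe^{iu}|}\,du .
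\]
This function is continuous and odd, $g'(0)=1$, and $x/(1+x)\le g(x)\le4/\pi$ for $x\ge0$. Next,
\[
\mL\cos(jKs)=j^2K^2\Big[\tfrac{c_0}2\cos\big(a+(jK-1)s\big)+\tfrac{c_0}2\cos\big(a-(jK+1)s\big)-\cos(jKs)\Big].
\]
The projection $\Pi$ removes all these terms except the first one at $j=1$. Hence \eqref{eq:orig} preserves the line $\{Q^x\}$ and acts on it by
\begin{equation}\label{eq:scalar}
x_{n+1}=x_n+\alpha\big(\tfrac12c_0K^2g(x_n)-\beta x_n\big).
\end{equation}
For $c_0=\frac12$ the bracket is $\beta(\Gamma g(x_n)-x_n)$. It is nonnegative at $\Gamma-1$ and negative for large arguments. So there are fixed points $\pm x_*$ with $x_*\ge\Gamma-1$. Since $\|Q^x-Q^*\|_\mu=|x|/\sqrt2$, this proves part 1.

The derivative of the map \eqref{eq:scalar} at zero is $1+\alpha\beta(\Gamma-1)>1$, which proves part 2. If $\alpha\beta\le1$ and $x_0>0$, then $x_{n+1}\ge\psi(x_n)$, where $\psi(x)=(1-\alpha\beta)x+\alpha\beta\Gamma x/(1+x)$. The map $\psi$ is increasing and all its positive orbits converge to $\Gamma-1$. This proves part 3.
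\end{proof}

The filtered iteration solves this example exactly. Assumption~\ref{ass:reg} holds with $q=1$. For $M\le K-2$ we have $\Pi r=r$ and $\Pi\tL=\tL$, and the right-hand side of \eqref{eq:cea} is zero. For every $\beta>0$ and all large $K$, iteration \eqref{eq:alg} with the parameters of Theorem~\ref{thm:conv} therefore converges to $Q^*$ from every initial function in $\mV_K$.

\begin{remark}[The second term in \eqref{eq:cea}]\label{rem:second}
Let $K^2\ge8\beta$, $x=K^{-3}$ and $c_0=2\beta x/(K^2g(x))\le\frac12$. By \eqref{eq:scalar}, $Q^x$ is a fixed point of \eqref{eq:orig}. The reward $r'=\beta Q^x-\mL V_{Q^x}$ thus satisfies $\Pi r'=\Pi r$, and its optimal $Q$-function is $Q^x\in\mV_K$. The third derivative of $V_{Q^x}$ is bounded uniformly in $K$, and $Q^x(s,\cdot)$ is a shifted cosine of amplitude at least $\frac12$. So both problems satisfy Assumptions~\ref{ass:model} and~\ref{ass:reg} with constants independent of $K$.

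The two problems have different optimal $Q$-functions, both in $\mV_K$, and yet they have the same map $v\mapsto\Pi(r+\mL v)$. No method that sees the problem only through this map can satisfy an error bound proportional to $\inf_{Q\in\mV}\sn{Q-Q^*}$ alone.
\end{remark}

\section{Conclusion}

The large-discount condition in PhiBE-Q-learning reflects an actual instability of the Galerkin iteration. A slowly varying filter removes it while keeping one linear $Q$-function and one-step off-policy data. The resulting guarantees hold at every discount rate and cover controlled diffusion, nonsmooth greedy values, the soft maximum and finite samples.

For the hard maximum without Assumption~\ref{ass:reg}, we have proved convergence only to an $O(N^{-\kappa})$ neighborhood of $Q^*$. Uniqueness of the fixed point in that case remains open. So do explicit thresholds, nonperiodic domains and mini-batch updates.

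\appendix

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Let $W(t)\in\PP_{2M}$ be continuous and piecewise linear in $t\in\R$, and let $\partial_t$ denote the left derivative. Let $\mathcal P$ be the space of functions $c\,t+\mathsf p(x)$, with $c\in\R$ and $\mathsf p$ a polynomial of degree at most two. Define
\[
E(W;t,s,\rho)=\inf_{\mathsf p\in\mathcal P}\|W-\mathsf p\|_{L^\infty(\mC_\rho(t,s))},\qquad
Z(t)=\sn{W(t)}+\sup_{s,\ 1/M\le\rho\le1}\frac{E(W;t,s,\rho)}{\rho^{2+\gamma}} .
\]

\begin{lemma}\label{lem:camp}
We have $|W(t)|_{2+\gamma}\le CZ(t)$.
\end{lemma}
\begin{proof}
Fix $t$ and $s$. For each $\rho\ge1/M$ there is a quadratic $\mathsf p_\rho$ within $Z(t)\rho^{2+\gamma}$ of $W(t)$ on $B_\rho(s)$; for $\rho>1$ take $\mathsf p_\rho=0$. The quadratic $\mathsf p_{2\rho}-\mathsf p_\rho$ is bounded by $CZ(t)\rho^{2+\gamma}$ on $B_\rho(s)$, hence by $CZ(t)\rho^\gamma(\rho+|x-s|)^2$ everywhere. Summing over doubled radii gives
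\[
|W(t,x)-\mathsf p_\rho(x)|\le CZ(t)(\rho+|x-s|)^{2+\gamma}\qquad(x\in\R^d).
\]
For $2\le R\le2M$ take $\rho=2/R$. The kernel of $D_R$ annihilates polynomials, so $|D_RW(t,s)|\le CZ(t)R^{-2-\gamma}$. The block $R=1$ is bounded by $C\sn{W(t)}$, and the blocks $R>2M$ vanish.
\end{proof}

The next lemma is the central estimate. Recall $\mF$ from \eqref{eq:F}.

\begin{lemma}[Uniform Schauder estimate]\label{lem:schauder}
For every $\vartheta\in(0,1)$ there are $J_\vartheta$ and $C_\vartheta$ such that, if $J\ge J_\vartheta$ and $f=\partial_tW-\mF[W]$, then
\[
Z(t)\le\vartheta\sup_{[t-1,t]}Z+C_\vartheta\Big(1+\sup_{[t-1,t]}\sn W+M^\gamma\sup_{[t-1,t]}\sn f\Big).
\]
\end{lemma}

\begin{proof}
Write $\bar Z=\sup_{[t-1,t]}Z$ and $\bar f=M^\gamma\sup_{[t-1,t]}\sn f$. Fix $s$ and $\rho\in[1/M,1]$, and let $\mC=\mC_\rho(t,s)$. On $\mC$ we have $|f|\le\rho^\gamma\bar f$. By Lemma~\ref{lem:camp}, $\|W(t')\|_{C^{2+\gamma}}\le C\bar Z$ for $t'\in[t-1,t]$.

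\emph{Step 1: at scale $\rho$, the filter acts as a scalar.} In this step $R$ ranges over $N,2N,\dots,M/2$. Let $\varphi\in[0,1]$ be the fraction of these $J$ values for which $R\rho\ge1$. Then
\[
Y:=\nabla^2SW-\varphi\nabla^2W=\frac1J\sum_{R\rho<1}\nabla^2S_RW-\frac1J\sum_{R\rho\ge1}\nabla^2(I-S_R)W .
\]
By \eqref{eq:lp1}, a term of the second sum is bounded by $C\bar ZR^{-\gamma}$. At a fixed time, a term of the first sum has oscillation at most $C\bar Z\rho R^{1-\gamma}$ on $B_\rho(s)$.

For the oscillation in time, let $t'\in(t-\rho^2,t]$ and $y=W(t)-W(t')$. A time difference of an element of $\mathcal P$ is constant in space. Hence $y$ has oscillation at most $4\bar Z\rho^{2+\gamma}$ on every ball of radius $\rho$, and so
\[
|y(x)-y(x')|\le C\bar Z\rho^{1+\gamma}(\rho+|x-x'|).
\]
The kernel of $\nabla^2S_R$ has integral zero. For $R\rho<1$ this gives
\[
\sn{\nabla^2S_Ry}\le C\bar Z\rho^{1+\gamma}R^2(\rho+R^{-1})\le C\bar Z\rho^{1+\gamma}R .
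\]
Each of the three bounds sums over its range of $R$, as a geometric series, to at most $C\bar Z\rho^\gamma$. Therefore
\begin{equation}\label{eq:key}
\osc_{\mC}Y\le\frac CJ\,\bar Z\rho^\gamma .
\end{equation}

\emph{Step 2: freezing the equation.} Taylor's formula on balls of radius $\rho$ gives
\[
\sn{\nabla y}\le C\big(\bar Z\rho^{1+\gamma}+\rho\sn{\nabla^2y}\big)\le C\bar Z\rho .
\]
Together with the $C^2$ bound, this yields $\osc_\mC\nabla SW\le C\bar Z\rho$. The equation gives $|\partial_tW|\le C(1+\bar Z+\bar f)$, so $\osc_\mC W\le C\rho(1+\bar Z+\bar f)$. Let $Y_0,p_0,W_0$ be the values of $Y,\nabla SW,W$ at $(t,s)$, and set
\[
F(X)=H(\varphi X+Y_0,p_0,s)+(1-\varphi)\tr X-\tr Y_0-\beta W_0 .
\]
Whatever the value of $\varphi$, this function satisfies the hypotheses of (E2). Since $\lap(I-S)W=(1-\varphi)\lap W-\tr Y$, estimates \eqref{eq:lip} and \eqref{eq:key} show that on $\mC$,
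\[
|\partial_tW-F(\nabla^2W)|\le\delta:=C\rho^\gamma\big[(J^{-1}+\rho^{1-\gamma})\bar Z+1+\bar f\big].
\]

\emph{Step 3: decay.} Let $v$ solve $\partial_tv=F(\nabla^2v)$ in $\mC$, with $v=W$ on the parabolic boundary. By comparison, $|W-v|\le\delta\rho^2$. We claim that
\[
E(v;t,s,\eta\rho)\le C\eta^{2+\bar\gamma}E(v;t,s,\rho)\qquad(0<\eta\le\tfrac12).
\]
Parabolic scaling and subtraction of an element of $\mathcal P$ preserve the class of operators in (E2). So we may assume that $\rho=1$ and that $\|v\|_{L^\infty(\mC)}$ equals $E:=E(v;t,s,1)>0$. The function $v(t',x)-3E(|x-s|^2+t-t')$ attains its maximum away from the parabolic boundary. There $\partial_tv\ge-3E$ and $\nabla^2v\preceq6EI$, so $F(0)\ge-CE$. In the same way $F(0)\le CE$. Now (E2) and Taylor's formula prove the claim.

Returning to $W$, we obtain
\[
\frac{E(W;t,s,\eta\rho)}{(\eta\rho)^{2+\gamma}}\le C\eta^{\bar\gamma-\gamma}\bar Z+C\eta^{-2-\gamma}\big[(J^{-1}+\rho^{1-\gamma})\bar Z+1+\bar f\big].
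\]
Choose $\eta$ so that $C\eta^{\bar\gamma-\gamma}\le\vartheta/2$. Then choose $J_\vartheta$ and $\rho_0\le1$ so that $C\eta^{-2-\gamma}(J_\vartheta^{-1}+\rho_0^{1-\gamma})\le\vartheta/2$. This controls the radii in $[1/M,\eta\rho_0]$ in the definition of $Z(t)$. Larger radii contribute at most $(\eta\rho_0)^{-2-\gamma}\sup_{[t-1,t]}\sn W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let Assumption~\ref{ass:res} hold at a level $\varepsilon$ to be chosen, and take $N$ large enough that $\alpha\beta\le1$. Apply Lemma~\ref{lem:pot} with $e_n=Q_n$, $\zeta=r_0$ and $v_n=V_{Q_n}$. Let $W$ interpolate $w_n$ linearly at the times $t_n=n\alpha$, with $W=0$ for $t\le0$. Fix a grid time $t_*$, and put
\[
\omega(t)=1+\Theta M^\gamma e^{-\beta't},\qquad Z_*=\sup_{t\le t_*}\frac{Z(t)}{\omega(t)}<\infty .
\]
All times below are at most $t_*$, and no constant depends on $t_*$.

\emph{Step 1: the equation for $W$.} By \eqref{eq:pot1}, (A1) and Lemma~\ref{lem:camp},
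\begin{equation}\label{eq:gn}
\beta Q_n=r+\tL w_n+g_n,\qquad \sn{g_n}\le CM^{-\gamma}(1+\varepsilon Z_*)\omega(t_n).
\end{equation}
The term $\lap(P-S)w_n$ in $\tL w_n$ does not depend on the action. Taking greedy values therefore gives $\sn{y_n-H[Sw_n]}\le\sn{g_n}$.

Averaging \eqref{eq:lp1} gives $\|Sw_n\|_{C^3}\le CJ^{-1}M^{1-\gamma}|w_n|_{2+\gamma}$. By \eqref{eq:lip}, the Lipschitz constant of $H[Sw_n]$ is at most $C(1+\|Sw_n\|_{C^3})$. Hence
\[
\sn{(I-S_M)H[Sw_n]}\le CM^{-1}+CJ^{-1}M^{-\gamma}|w_n|_{2+\gamma}.
\]
With $\varepsilon_1=\varepsilon+J^{-1}$, identity \eqref{eq:pot2} becomes
\[
\frac{w_{n+1}-w_n}\alpha=\mF[w_n]+f_n,\qquad \sn{f_n}\le CM^{-\gamma}(1+\varepsilon_1Z_*)\omega(t_n).
\]
The left side is fixed by $S_{2M}$, and $|\mF[w_n]|_\gamma\le C(1+|w_n|_{2+\gamma})$. By \eqref{eq:lp2} and (A2),
\[
\|w_{n+1}-w_n\|_{C^2}\le C\varepsilon\big(M^{-\gamma}(1+|w_n|_{2+\gamma})+\sn{f_n}\big).
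\]
Since $\mF$ is Lipschitz from $C^2$ to $L^\infty$, we conclude that
\begin{equation}\label{eq:W}
\partial_tW=\mF[W]+f,\qquad \sn{f(t)}\le CM^{-\gamma}(1+\varepsilon_1Z_*)\omega(t).
\end{equation}
This also holds for $t\le0$, where $f=-H[0]$ and $\omega\ge M^\gamma$.

\emph{Step 2: the maximum principle.} By \eqref{eq:lp1}, $\|(I-S)W\|_{C^2}\le CN^{-\gamma}Z_*\omega$. Thus \eqref{eq:W} gives
\[
|\partial_tW-H[W]+\beta W|\le CN^{-\gamma}(1+Z_*)\omega .
\]
At a spatial maximum of $W-V^*$ we have $H[W]\le H[V^*]=\beta V^*$, and the reverse inequality holds at a minimum. For $t\ge0$ it follows that
\begin{equation}\label{eq:sup}
\begin{aligned}
\sn{W(t)-V^*}&\le e^{-\beta t}\sn{V^*}+CN^{-\gamma}(1+Z_*)\int_0^te^{-\beta(t-t')}\omega(t')\,dt'\\
&\le CN^{-\gamma}(1+Z_*)\omega(t),
\end{aligned}
\end{equation}
where we used $\beta'<\beta$ and $e^{-\beta t}\le M^{-\gamma}\omega(t)$.

\emph{Step 3: closing the estimate.} Apply Lemma~\ref{lem:schauder} with $\vartheta=e^{-\beta}/4$. Since $\omega(t-1)\le e^\beta\omega(t)$, bounds \eqref{eq:W} and \eqref{eq:sup} give
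\[
Z_*\le\tfrac14Z_*+C+C(N^{-\gamma}+\varepsilon+J^{-1})Z_* .
\]
For large $N_0,J_0$ and small $\varepsilon_0$ this implies $Z_*\le C$, uniformly in $t_*$. Consequently $\|w_n-V^*\|_{C^{2+\gamma}}\le C\omega(t_n)$ and $\sn{w_n-V^*}\le CN^{-\gamma}\omega(t_n)$. Interpolation gives $\|w_n-V^*\|_{C^2}\le CN^{-\kappa}\omega(t_n)$. Finally, by \eqref{eq:gn},
\[
\beta(Q_n-Q^*)=\mL(w_n-V^*)+(\tL-\mL)w_n+g_n .
\]
By \eqref{eq:consist} and \eqref{eq:gn}, the last two terms are at most $C(\log M)^dN^{-\gamma}\omega(t_n)\le CN^{-\kappa}\omega(t_n)$. This proves \eqref{eq:global}.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
Put $\delta=2C_1N^{-\kappa}$ and $v_n=V_{Q_n}-V_{Q_n'}$. Let $w_n,y_n$ be given by Lemma~\ref{lem:pot}, and let $W$ interpolate $w_n$ linearly at the times $t_n=n\alpha$. If $\zeta=e_0=0$, then $e_n=0$ for all $n$. Otherwise fix a grid time $t_*$ and set
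\[
\omega(t)=\sn\zeta+e^{-\beta't}\sn{e_0},\qquad Z_*=\sup_{0\le t\le t_*}\frac{|W(t)|_2}{\omega(t)} .
\]
By \eqref{eq:pot1}, (A1) and $|w_n|_{2+\gamma}\le(2M)^\gamma|w_n|_2$,
\begin{equation}\label{eq:en}
\beta e_n=\tL w_n+g_n,\qquad\sn{g_n}\le C(1+\varepsilon Z_*)\omega(t_n).
\end{equation}
By \eqref{eq:lp2}, $\sn{\tL w_n}\le C(\log M)^{d+1}|w_n|_2$. It therefore suffices to prove $Z_*\le C$.

\emph{Step 1: linearization.} For the hard maximum, the suprema of $Q_n(s,\cdot)$ and $Q_n'(s,\cdot)$ may both be restricted to the actions with $V^*(s)-Q^*(s,a)\le2\delta$. So $v_n(s)$ lies between the infimum and supremum of $e_n(s,\cdot)$ over these actions, on which $|\Sigma-\Sigma^*|\le C\delta^q$. Applying Assumption~\ref{ass:reg} at $s$ and at $s'$ to an action that is optimal at $s$, and using $Q^*\in C^\gamma$, also shows that $\Sigma^*\in C^{q\gamma}$.

For the soft maximum, let $\pi_Q(da\,|\,s)\propto e^{Q/\tau}\nu(da)$, and define $\Sigma^*=\int\Sigma\,d\pi_{Q^*}\in C^\gamma$ and $q=1$. Then $v_n=\int e_n\,d\bar\pi$, where $\bar\pi=\int_0^1\pi_{Q_n'+ue_n}\,du$. The density of $\bar\pi$ with respect to $\pi_{Q^*}$ lies in $[e^{-2\delta/\tau},e^{2\delta/\tau}]$, so $|\int\Sigma\,d\bar\pi-\Sigma^*|\le C\delta$.

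Put $A=\Sigma^*/2$ and $\iota=q\gamma/2<\frac12$, so that $A\in C^{2\iota}$. In both cases \eqref{eq:en} gives
\[
|y_n-A:\nabla^2Sw_n|\le\sn b|\nabla Sw_n|+C\delta^q\|w_n\|_{C^2}+\sn{g_n}.
\]
Hence there is a measurable vector field $b_n$ with $|b_n|\le\sn b$ and
\begin{equation}\label{eq:lin}
\sn{y_n-A:\nabla^2Sw_n-b_n\cdot\nabla Sw_n}\le C\delta^q(\log M)|w_n|_2+\sn{g_n}.
\end{equation}

\emph{Step 2: a commutator bound.} For every trigonometric polynomial $z$,
\begin{equation}\label{eq:comm}
\sn{S_R(Az)-AS_Rz}\le CR^{-\iota}|z|_0 .
\end{equation}
To see this, write $z=S_{4R}z+\sum_{R'\ge8R}D_{R'}z$. By the kernel representation, the first part contributes at most $CR^{-2\iota}\sn{S_{4R}z}\le CR^{-2\iota}\log(2R)|z|_0$. For $R'\ge8R$, the operator $S_R$ annihilates both $D_{R'}z$ and $(S_{R'/8}A)D_{R'}z$. This block contributes $S_R[(A-S_{R'/8}A)D_{R'}z]$, which is at most $C(R')^{-2\iota}|z|_0$. Summation proves \eqref{eq:comm}. The same bound follows for $D_R$ in place of $S_R$, and so $|Az|_0\le C|z|_0$.

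\emph{Step 3: the equation for $W$.} Let
\[
\mB=A:\nabla^2S+\lap(I-S),\qquad \varepsilon_2=\varepsilon+\delta^q\log M+N^{-\iota}.
\]
The number $\varepsilon_2$ is as small as we wish when $N$ is large and $\varepsilon$ is small. Use \eqref{eq:pot2}, \eqref{eq:lin}, the identity $S_MS=S$, and \eqref{eq:comm} with $R=M$. They give
\[
\frac{w_{n+1}-w_n}\alpha=\mB w_n-\beta w_n+S_M(b_n\cdot\nabla Sw_n)+f_n,\qquad\sn{f_n}\le C(1+\varepsilon_2Z_*)\omega(t_n).
\]
The norm $|\cdot|_0$ of the right side is at most $C(|w_n|_2+\sn{f_n})$. By \eqref{eq:lp2} and (A2), $\|w_{n+1}-w_n\|_{C^2}\le C\varepsilon(|w_n|_2+\sn{f_n})$. With $\bar b=b_n$ on $(t_n,t_{n+1}]$, we obtain
\begin{equation}\label{eq:linW}
\partial_tW=\mB W-\beta W+S_M(\bar b\cdot\nabla SW)+f,\qquad\sn{f(t)}\le C(1+\varepsilon_2Z_*)\omega(t).
\end{equation}

\emph{Step 4: the supremum norm.} Apply $S_{N/2}$ to \eqref{eq:linW}, and put $U=S_{N/2}W$. We have $S_{N/2}S=S_{N/2}S_M=S_{N/2}$. Since $\|\nabla SW\|_{C^{1/2}}\le C|W|_2$, the kernel representation gives
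\[
\sn{S_{N/2}(\bar b\cdot\nabla SW)-(S_{N/2}\bar b)\cdot\nabla U}\le CN^{-1/2}|W|_2 .
\]
Together with \eqref{eq:comm}, this yields
\[
\big|\partial_tU-A:\nabla^2U-(S_{N/2}\bar b)\cdot\nabla U+\beta U\big|\le C(1+\varepsilon_2Z_*)\omega .
\]
Now $U(0)=0$ and $\sn{W-U}\le CN^{-2}|W|_2$. The maximum principle and $\beta'<\beta$ imply
\begin{equation}\label{eq:low}
\sn{W(t)}\le C(1+\varepsilon_2Z_*)\omega(t).
\end{equation}

\emph{Step 5: high frequencies.} Let $R\ge4$ and $z=D_RW$. By \eqref{eq:linW} and Step 2, $\partial_tz=\mB z+f_R$, where
\[
\sn{f_R}\le C\big(R^{-\iota}|W|_2+\|W\|_{C^1}+\sn f\big).
\]
Fix $s$, and let $\mB_s$ be $\mB$ with $A$ frozen at $s$. If $\chi_S$ is the symbol of $S$, then $\mB_s$ has symbol $-p$, where
\[
p(\xi)=\chi_S(\xi)\,\xi^\top A(s)\xi+(1-\chi_S(\xi))|\xi|^2\ge c|\xi|^2 .
\]
On the annulus $\frac14\le|\xi|_\infty\le4$, each derivative of $R^{-2}p(R\xi)$ is bounded uniformly in $R$, $N$ and $J$. Indeed, $\chi(R\xi/R')$ is constant there unless $R'\asymp R$. Integration by parts in the Fourier integral shows that the kernel $k_t$ of $e^{t\mB_s}(S_{2R}-S_{R/4})$ on $\R^d$ satisfies
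\[
\int|k_t(x)|(1+R|x|)\,dx\le Ce^{-cR^2t}.
\]
The multiplier $S_{2R}-S_{R/4}$ fixes $z$, and
\[
|(\mB-\mB_s)z(x)|\le C|x-s|^{2\iota}|W|_2\le CR^{-2\iota}(1+R|x-s|)|W|_2 .
\]
Evaluate Duhamel's formula for $\mB_s$ at the point $s$, and then take the supremum over $s$. This gives
\begin{equation}\label{eq:high}
R^2\sn{D_RW(t)}\le CR^2\int_0^te^{-cR^2(t-t')}\big(R^{-\iota}|W|_2+\|W\|_{C^1}+\sn f\big)(t')\,dt'.
\end{equation}

Let $R_1\ge4$ satisfy $cR_1^2\ge2\beta$. For $R\ge R_1$ use \eqref{eq:high}, together with $\omega(t')\le e^{\beta(t-t')}\omega(t)$ and $\|W\|_{C^1}\le C(R_1\sn W+R_1^{-1}|W|_2)$. For $R<R_1$ use $\sn{D_RW}\le C\sn W$. With \eqref{eq:low}, we find
\[
Z_*\le CR_1^{-\iota}Z_*+CR_1^2(1+\varepsilon_2Z_*).
\]
Fix $R_1$ so that $CR_1^{-\iota}\le\frac14$, and then require $CR_1^2\varepsilon_2\le\frac14$. This gives $Z_*\le C$, uniformly in $t_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:data}}\label{app:data}

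\begin{proof}
Let $\widehat\Pi$ map values at the points $z_i=(s_i,a_i)$ to their least-squares fit in $\mV$. Iteration \eqref{eq:data} is \eqref{eq:gen} with
\[
r_0=\widehat\Pi r,\qquad \mK=\widehat\Pi\tL+\mathcal N,\qquad \mathcal Nv=\widehat\Pi\big[\big(\widehat\mL_iSv-\mL Sv(z_i)\big)_i\big].
\]
Put $\bar n=\Nd h^{d+m}$. The choice of $h$ gives
\begin{equation}\label{eq:nbar}
\dt\le h^k,\qquad \frac{\log\Nd}{\bar n\,\dt}\le h^{2k}.
\end{equation}
In particular, $\bar n\ge h^{-2k}\log\Nd$, and there are at most $C\Nd$ cells.

\emph{Step 1: the design.} In a cell with center $z_c$, let $u_i=(z_i-z_c)/h$, and let $\psi(u)$ be the vector of monomials of degree less than $k$. The matrix $\bar n^{-1}\sum_{i\in\mathrm{cell}}\psi(u_i)\psi(u_i)^\top$ has expectation between $cI$ and $CI$. By Bernstein's concentration inequality for its entries, it lies between $\frac c2I$ and $2CI$ except with probability $Ce^{-c\bar n}$. For small $h$, this holds in all cells with probability at least $1-(2\Nd)^{-1}$. On that event $\widehat G$ is invertible, each cell contains at most $C\bar n$ points, and
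\begin{equation}\label{eq:ls}
\sn{\widehat\Pi y}\le C\max_{\mathrm{cells}}\Big|\frac1{\bar n}\sum_{i\in\mathrm{cell}}\psi(u_i)y_i\Big|\le C\max_i|y_i| .
\end{equation}
Since $\widehat\Pi$ reproduces $\mV$, it follows that $\sn{f-\widehat\Pi f}\le Ch^\eta\|f\|_{C^\eta}$ for $\eta\in\{\gamma,k\}$.

\emph{Step 2: the increments.} Two applications of Dynkin's formula, to $x-s_i$ and to $(x-s_i)(x-s_i)^\top$, show that the conditional means of $\hat b_i$ and $\widehat\Sigma_i$ are within $C\dt$ of $b(z_i)$ and $\Sigma(z_i)$. Let $\epsilon_i$ be one fixed entry of $\hat b_i$ or $\widehat\Sigma_i$, minus its conditional mean. Because $b$ and $\sigma$ are bounded, $(s_i'-s_i)/\sqrt{\dt}$ is uniformly sub-Gaussian. Given the design, the $\epsilon_i$ are therefore independent and centered, with sub-exponential norm at most $C\dt^{-1/2}$.

For a multi-index $\mathbf j$, Bernstein's inequality \citep[Section 2.8]{vershynin2018} gives
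\[
\Big|\sum_{i\in\mathrm{cell}}u_i^{\mathbf j}\epsilon_i\Big|\le C\dt^{-1/2}\big(\sqrt{\bar nx}+x\big)
\]
except with probability $2e^{-x}$. Take $x=C(1+|\mathbf j|)\log\Nd$, and sum the failure probabilities over cells, entries and all $\mathbf j$. By \eqref{eq:nbar}, with conditional probability at least $1-(2\Nd)^{-1}$,
\begin{equation}\label{eq:mom}
\Big|\frac1{\bar n}\sum_{i\in\mathrm{cell}}u_i^{\mathbf j}\epsilon_i\Big|\le C(1+|\mathbf j|)h^k\qquad\text{for all cells, entries and }\mathbf j .
\end{equation}

Let $y$ be a first or second derivative of $Sv$. Since $y\in\PP_M$ and $hM\le1$, we have $h^{|\mathbf j|}\sn{\partial^{\mathbf j}y}\le\sn y$. The coefficient of $u^{\mathbf j}$ in the Taylor series of $y$ at a cell center is thus at most $\sn y/\mathbf j!$ in absolute value. Insert this series into \eqref{eq:ls}, and use \eqref{eq:mom} and $\sum_{\mathbf j}(1+|\mathbf j|)/\mathbf j!<\infty$. After adding the bias $C\dt\le Ch^k$, we obtain
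\begin{equation}\label{eq:noise}
\sn{\mathcal Nv}\le Ch^k\|v\|_{C^2}\qquad\text{simultaneously for all }v\in C^2(\T^d).
\end{equation}

\emph{Step 3: conclusion.} Steps 1 and 2 give $\sn{r_0-r}\le Ch^\gamma$ and
\[
\sn{\mK v-\tL v}\le C\big(h^\gamma(\log M)^d+h^k\big)\|v\|_{C^{2+\gamma}}\le\frac{C}{\log(1/h)}M^{-\gamma}\|v\|_{C^{2+\gamma}} .
\]
For small $h$, Assumption~\ref{ass:res} holds at level $\varepsilon_0$, and $N\ge\max(N_0,2^J)$. We have $N\asymp M$ and $\alpha\ge\varepsilon_0h^2$, so $\Theta M^\gamma e^{-\beta'\alpha n}\le h^k$ for the stated $n$. The first claim follows from Theorem~\ref{thm:global}.

Under the additional hypotheses, Theorem~\ref{thm:conv} applies, and
\[
r_0+\mK V^*-\beta Q^*=\beta(\widehat\Pi Q^*-Q^*)+\widehat\Pi(\tL-\mL)V^*+\mathcal NV^* .
\]
By Step 1, \eqref{eq:consist} and \eqref{eq:noise}, this is at most $C(h^k+(\log M)^dN^{-k})\le Ch^k(\log\frac1h)^C$ in the supremum norm. Bounds \eqref{eq:rate} and \eqref{eq:acc} now give \eqref{eq:stat}.
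\end{proof}

\end{document}
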